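# The Curse of Horizon in the Off-Policy Policy Gradient: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy gradient methods either reweight whole trajectories or join single transitions through a Bellman equation. Choosing between them requires knowing how many samples the gradient actually needs. For deterministic policies and known behavior, we determine the minimax error of the return and of its gradient up to constant factors. The result covers every finite horizon $H$, trajectory length, state dimension $d_s$, action dimension $d_a$ and smoothness $\alpha$ of the action-value function. When $d_s>2\alpha$, the horizon enters the *exponent* of the rate, even under uniform coverage and Bellman completeness. Kernelized importance sampling is optimal as long as $Hd_a\le d_s-2\alpha$. Past this threshold a nonparametric Bellman equation is optimal, and trajectories give no better rate than unstructured transitions. For an infinite horizon or unknown behavior, we show that a bias-corrected version of the nonparametric off-policy policy gradient attains the optimal exponent.

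## 1 Introduction

Recorded experience can be turned into a policy gradient in two ways. Path-wise importance sampling (PWIS) follows each trajectory and reweights its actions. A nonparametric Bellman equation (NPBE) continues each transition with other transitions that start near its end point (Ormoneit and Sen, 2002; Fonteneau et al., 2010; Kroemer and Peters, 2011). Tosatto et al. (2020) differentiated such an equation in closed form. Their nonparametric off-policy policy gradient (NOPG) handles deterministic policies and needs neither trajectories nor the behavioral policy. Their analysis, however, concerns the bias of the value function with infinite data. It leaves open how accurate the gradient is, whether another estimator does better, and what is lost by ignoring trajectories and behavior.

Later work suggests that the Markov property removes the horizon from the convergence rate (Liu et al., 2018; Kallus and Uehara, 2020; Wang et al., 2024). The guarantees require either nuisance functions that can be learned fast enough, or a smoothness that is large relative to the dimension. They do not describe a moderately smooth system with many state variables.

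We show that such systems behave differently. With $n$ trajectories of length $\ell$, the minimax error is of order $n^{-\alpha/D}$ for the return and $n^{-(\alpha-1)/D}$ for the gradient, where

$$
D=\begin{cases}
2\alpha+d_a & \text{if } d_s\le 2\alpha,\\[4pt]
d_s+d_a-\dfrac{d_s-2\alpha}{H} & \text{if } 2\alpha<d_s\le 2\alpha+Hd_a,\\[8pt]
d_s-\dfrac{d_s-2\alpha-Hd_a}{\lceil H/\ell\rceil} & \text{if } d_s\ge 2\alpha+Hd_a.
\end{cases}\tag{1}
$$

To our knowledge, this is the first characterization of the minimax rate of the deterministic off-policy gradient for all horizons, and the first proof that its exponent must depend on the horizon. We also obtain the corresponding rates for stochastic policies and for policy search.

## 2 Notation and Background

Consider a Markov decision process (MDP) with states in $\mathbb T^{d_s}$ and actions in $\mathbb T^{d_a}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $d=d_s+d_a$. It has transition density $p(s'|s,a)$, mean reward $r(s,a)$ and a uniform initial state. Write $Pv(s,a)=\int v(s')p(s'|s,a)\,ds'$.

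The policy $\pi_\theta(s)$ is deterministic and infinitely differentiable in $(\theta,s)$. Starting from $V_0=0$, define

$$
Q_t=r+\gamma PV_{t-1},\qquad V_t(s)=Q_t(s,\pi_\theta(s)),\qquad J(\theta)=\int V_H(s)\,ds .
$$

Here $0<\gamma\le1$. We allow $H=\infty$ when $\gamma<1$.

Gradients can be estimated one coordinate at a time, so $\theta$ is scalar except in Corollary 1. All quantities are evaluated at a fixed $\theta_0$. We write $\pi=\pi_{\theta_0}$ and assume that $u(s)=\partial_\theta\pi_\theta(s)$ is not identically zero. The target is $\partial_\theta^kJ$, with $k=0$ for the return and $k=1$ for the gradient.

**Data.** We observe $n$ independent trajectories $(s_{i,0},a_{i,0},r_{i,0},\dots,s_{i,\ell})$. Their first states have density $\beta_0$, and their actions have density $\beta(a|s)$. The case $\ell=1$ is an unstructured dataset. The behavior is called *known* if the estimator may use $\beta_0$ and $\beta$.

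**Smoothness and Coverage.** The Hölder norm $\|f\|_\alpha$ is the largest supremum norm among the derivatives of order at most $\lceil\alpha\rceil-1$, plus the Hölder seminorm of order $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Fix $B\ge2$ and $L>0$.

**Definition 1.** An instance is *admissible* if the following conditions hold.

1. Rewards lie in $[-1,1]$, $p\le B$, and $1/B\le\beta_0,\beta\le B$.
2. $\|Q_t\|_\alpha\le L$ for $t\le H$. If $H=\infty$, this is required only of $Q_\infty$.
3. When $k=1$, we also require that $\alpha>1$, that these functions are differentiable in $\theta$ in the supremum norm, and that $\|\partial_\theta Q_t\|_{\alpha-1}\le L$.

The minimax risk $\mathcal R_k$ is the smallest worst-case root mean squared error for $\partial^k_\theta J$ over admissible instances.

For finite $H$, conditions 2 and 3 follow by induction, for a suitable $L$, from Bellman completeness: $r\in C^\alpha$, and $P$ is bounded on $C^\alpha$ and, if $k=1$, on $C^{\alpha-1}$. Our upper bounds do not need completeness, and our lower bounds hold even with it. Constants $C$ may depend on all fixed parameters, including a finite $H$, but never on $n$ or on the bandwidth $h$.

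**Known Rates.** For $H=1$ the return is a kernel estimation problem in the action alone (Kallus and Zhou, 2018). For $d_a=1$, Kallus and Uehara (2020) obtain the errors $n^{-2/(H+4)}$ for the return and $n^{-2/(H+6)}$ for the gradient with cumulative weights. With marginal weights they obtain $n^{-2/5}$ and $n^{-2/7}$. These results assume transition densities that are smooth in the action and sufficiently fast nuisance estimates, and minimax optimality is left as a conjecture. Estimating a whole Lipschitz action-value function is a different problem, with the usual regression rate (Zhao and Lai, 2023).

## 3 Nonparametric Gradient Estimators

We use two estimators. The first exploits known behavior and interpolates between PWIS and the NPBE. The second is NOPG with modified responsibilities.

**Known Behavior.** Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Let $K_h$ denote its product version with bandwidth $h$, in either the state or the action space. Put

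$$
\rho_{i,t}=\prod_{m=0}^{t}\frac{K_h(\pi_\theta(s_{i,m})-a_{i,m})}{\beta(a_{i,m}|s_{i,m})}.
$$

**Definition 2.** Write $H=l_1+\dots+l_j$ with $1\le l_b\le\ell$, and take disjoint groups $\mathcal D_1,\dots,\mathcal D_j$ of $\lfloor n/j\rfloor$ trajectories. The *multi-step NPBE* is $\hat J=\int(\hat T_1\cdots\hat T_j0)(s)\,ds$, where

$$
\hat T_bv(s)=\frac1{|\mathcal D_b|}\sum_{i\in\mathcal D_b}\frac{K_h(s-s_{i,0})}{\beta_0(s_{i,0})}\Big(\sum_{t<l_b}\gamma^t\rho_{i,t}r_{i,t}+\gamma^{l_b}\rho_{i,l_b-1}v(s_{i,l_b})\Big).
$$

The choice $j=1$ is kernelized PWIS. The choice $j=H$ uses single transitions only. The estimator is a sum of chained U-statistics, a form familiar from higher-order influence functions (Robins et al., 2008) and from Kong and Valiant (2018).

**Theorem 1.** *For finite $H$ and sufficiently small $h$, every admissible instance satisfies*

$$
h^{2k}\,\mathbb E\big(\partial_\theta^k\hat J-\partial_\theta^kJ\big)^2\le Ch^{2\alpha}+Ch^{d_s}\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}\ \prod_{b\in I}\frac1{nh^{d_s+l_bd_a}}. \tag{2}
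$$

**Unknown Behavior.** Keep only the first transition $(x_i,r_i,s_i')$ of each trajectory, where $x_i=(s_i,a_i)$. Let $\varphi\ge0$ be smooth, supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$. The Nadaraya-Watson weights $w_i(x)\propto\varphi((x_i-x)/h)$ sum to one. We correct their bias by a regression, as Abadie and Imbens (2011) do for matching. The regression uses a wider window, which keeps the correction small enough for the Bellman operator to remain a contraction.

**Definition 3.** For $\mathbf y\in\mathbb R^n$, let $f_{x,\mathbf y}$ be the polynomial of degree $\lceil\alpha\rceil-1$ fitted to $(x_i,y_i)$ by least squares with weights $\varphi((x_i-x)/(\kappa h))$. The *corrected responsibilities* $\boldsymbol\varepsilon(x)$ are given by

$$
\boldsymbol\varepsilon(x)^\top\mathbf y=f_{x,\mathbf y}(x)+\sum_iw_i(x)\big(y_i-f_{x,\mathbf y}(x_i)\big).
$$

For $\alpha\le1$ these are the Nadaraya-Watson weights. Set $\boldsymbol\varepsilon^\theta(s)=\boldsymbol\varepsilon(s,\pi_\theta(s))$, $\boldsymbol\varepsilon_0=\int\boldsymbol\varepsilon^\theta(s)\,ds$ and $\hat{\mathbf P}_{im}=\varepsilon^\theta_m(s_i')$. The estimate of the return is

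$$
\hat J=\boldsymbol\varepsilon_0^\top\sum_{t<H}(\gamma\hat{\mathbf P})^t\,\mathbf r. \tag{3}
$$

For $H=\infty$, its derivative has the closed form of Tosatto et al. (2020):

$$
\partial_\theta\hat J=(\partial_\theta\boldsymbol\varepsilon_0)^\top\mathbf q+\gamma\boldsymbol\mu^\top(\partial_\theta\hat{\mathbf P})\mathbf q,\qquad
(I-\gamma\hat{\mathbf P})\mathbf q=\mathbf r,\quad (I-\gamma\hat{\mathbf P})^\top\boldsymbol\mu=\boldsymbol\varepsilon_0 .
$$

The estimator returns zero if the design fails the counting condition of Appendix A.

**Theorem 2.** *Let $H\le\infty$. There are constants $\kappa,C,h_0$ such that, for $C(\log n/n)^{1/d}\le h\le h_0$ and every admissible instance, estimator (3) satisfies*

$$
h^{2k}\,\mathbb E\big(\partial_\theta^k\hat J-\partial_\theta^kJ\big)^2\le C\Big(h^{2\alpha}+\frac1{nh^{d_a}}\Big).
$$

The variance term does not involve $d_s$, although the same samples are reused at every step. No smoothness of the behavior or of the state distribution is assumed. All proofs are in the supplementary material.

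## 4 Minimax Error Analysis

Our main result states that, with known behavior, no estimator has a better rate than the multi-step NPBE.

**Theorem 3.** *Let $H$ and $\ell$ be finite and fixed, and let the behavior be known. With $D$ as in (1),*

$$
\mathcal R_k\asymp n^{-(\alpha-k)/D},\qquad k=0,1 .
$$

*Definition 2 attains this rate with $h=n^{-1/D}$, taking $j=\lceil H/\ell\rceil$ if $d_s\ge2\alpha+Hd_a$ and $j=H$ otherwise. The lower bound already holds for uniform behavior and MDPs with $\frac12\le p\le\frac32$, $\|r\|_\alpha\le L$ and $\|Pv\|_\alpha\le\|v\|_\alpha$ for all $v$.*

The lower bound attaches a hidden sign to each small cell of the state space. Near the target action, a transition correlates the signs of two cells, and the reward depends on the last sign in a chain of $H$ cells. The data reveal the sign of the return only through connected paths that span the whole chain.

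Such a path can be extended in two ways. It can follow its own trajectory, where the next action is suitable with probability $h^{d_a}$. It can also jump to another transition in the same cell, and about $nh^{d_s+d_a}$ suitable ones are expected. The competition between these two numbers produces (1).

Foster et al. (2022) and Jia et al. (2024) use hidden labels for lower bounds without completeness. Bounding information by connectivity is the information-percolation idea of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We prove the version that we need directly.

Longer chains give the rate for the discounted problem.

**Theorem 4.** *Let $D_\infty=d_a+\max(2\alpha,d_s)$ and $\ell=n^{o(1)}$. If $H=\infty$, or if the behavior is unknown, then*

$$
\mathcal R_k=n^{-(\alpha-k)/D_\infty+o(1)},\qquad k=0,1 .
$$

*Estimator (3), with $h\asymp(\log n/n)^{1/D_\infty}$, has error at most $C(\log n/n)^{(\alpha-k)/D_\infty}$.*

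For unknown behavior the lower bound uses moment matching (Lepski et al., 1999; Zeng et al., 2024). Rough designs are known to slow down the estimation of other functionals (Aronow and Lopatto, 2026; Hou and Li, 2026).

The dependence on the horizon also appears for stochastic policies.

**Theorem 5.** *In the setting of Theorem 3, let $\pi_\theta(a|s)$ be a smooth density, and replace condition 3 by differentiability with $\|\partial_\theta Q_t\|_\alpha\le L$. Both the return and the gradient can be estimated with error $Cn^{-\alpha/D_0}$, where*

$$
D_0=\max\Big(2\alpha,\ d_s-\frac{d_s-2\alpha}{\lceil H/\ell\rceil}\Big).
$$

*There is a policy class for which this rate is optimal even with on-policy data.*

For $\ell=1$ and $d_s>2\alpha$ this rate is $n^{-\alpha H/(2\alpha+(H-1)d_s)}$. It is parametric at $H=1$. At $H=2$ it equals the rate of Robins et al. (2009) with one rough nuisance function.

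Finally, the same exponents govern the quality of a learned policy.

**Corollary 1.** *Consider deterministic policies with $\theta$ in a compact convex set $\Theta\subset\mathbb R^{d_\theta}$, and instances that are admissible at every $\theta$. Let $D$ be the value given by Theorem 3 or Theorem 4.*

1. *There is an estimate $\hat\theta$ with $\mathbb E[\max_\Theta J-J(\hat\theta)]\le n^{-\alpha/D+o(1)}$.*
2. *Suppose that $\alpha\ge2$, that condition 3 holds, and that $J$ is strongly concave with a Lipschitz gradient (with fixed constants) and an interior maximizer. Then projected gradient ascent achieves $n^{-2(\alpha-1)/D+o(1)}$.*

*Neither exponent can be improved in general.*

## 5 Comparison of the Estimators

The theorems answer three questions about PWIS and NOPG.

1. **When do trajectories help?** For $H\ge2$ and known behavior, they improve the rate exactly when $Hd_a<d_s-2\alpha$. In that range, kernelized PWIS on full trajectories is minimax optimal, and joining transitions cannot improve its rate.
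2. **When does knowing the behavior help?** It improves the exponent exactly when $d_s>2\alpha$ and $H$ is finite. The gain vanishes as $H\to\infty$.
3. **What does NOPG lose by using neither?** In its own discounted setting, with deterministic policies and corrected responsibilities, it loses nothing in the exponent.

| Data | $H=1$ | $H=2$ | $H=3$ | $H=4$ | $H=8$ | $H=\infty$ |
|---|---|---|---|---|---|---|
| Trajectories, known behavior | 6 | 8 | 10 | 12 | 13 | 14 |
| Transitions, known behavior | 6 | 10 | $11\frac13$ | 12 | 13 | 14 |
| Unknown behavior | 14 | 14 | 14 | 14 | 14 | 14 |

*Table 1: The value of $D$ for $\alpha=2$, $d_s=12$, $d_a=2$. A gradient of accuracy $\epsilon$ takes $\epsilon^{-D+o(1)}$ samples.*

Take $d_a=1$, $\ell\ge H\ge2$, and $\alpha=2$ for the return or $\alpha=3$ for the gradient. In our class, the two horizon-dependent rates of Kallus and Uehara (2020) are then minimax when $d_s\ge2\alpha+H$. Their two horizon-free rates are attainable exactly when $d_s\le2\alpha$. This does not contradict their theorems, which make additional assumptions on the transition densities and on the nuisance estimates.

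## 6 Conclusion and Future Work

We characterized the sample complexity of the off-policy return and gradient under smooth action values. The Markov property caps the effect of the horizon on the exponent, but it removes that effect only when $d_s\le2\alpha$. Importance sampling and the nonparametric Bellman equation are each optimal on one side of an explicit threshold.

Several questions remain open. We have not optimized the dependence of the constants in Theorem 3 on $H$. Theorem 4 leaves a factor $n^{o(1)}$. Our estimators take $\alpha$ as given, and we work on tori to avoid boundaries. Assuming smooth transition *densities* gives a smaller class, in which faster rates may be possible.

# Supplementary Material

## A Upper Bounds

For a function $v$ of $(\theta,s)$, write $\|v\|_*=\|v\|_\infty+h\|\partial_\theta v\|_\infty$, evaluated at $\theta_0$. When $k=0$, all terms involving a $\theta$-derivative are omitted.

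**Proof of Theorem 1.**

*Bias.* Define $Sv=K_h*v$ and

$$
\bar Tv(s)=\int K_h(\pi_\theta(s)-a)\,(r+\gamma Pv)(s,a)\,da .
$$

The weights cancel the behavior densities, so $\mathbb E\hat T_bv=S\bar T^{l_b}v$ for every fixed $v$. The operators $\hat T_b$ are affine and independent. Hence

$$
\mathbb E\hat J=\int S\bar T^{l_1}\cdots S\bar T^{l_j}0\,ds .
$$

Since $\|K_h\|_1+h\|\nabla K_h\|_1\le C$, both $S$ and the linear part of $\bar T$ are bounded in $\|\cdot\|_*$.

By Taylor's theorem, smoothing a $C^{\alpha'}$ function with $K_h$ changes it by $O(h^{\alpha'})$ for $0<\alpha'\le\alpha$. The difference $\bar TV_{t-1}-V_t$ is the smoothing error of $Q_t(s,\cdot)$ at $\pi_\theta(s)$. Its $\theta$-derivative is the smoothing error of $\partial_\theta Q_t+u^\top\nabla_aQ_t$, which lies in $C^{\alpha-1}$. Also, $V_t\in C^\alpha$ and $\partial_\theta V_t\in C^{\alpha-1}$ by the chain rule. Therefore

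$$
\|\bar TV_{t-1}-V_t\|_*+\|SV_t-V_t\|_*\le Ch^\alpha .
$$

Induction over the $H+j$ operators gives $h^k|\mathbb E\partial_\theta^k\hat J-\partial_\theta^kJ|\le Ch^\alpha$.

*Variance.* Expanding the operators writes $h^k\partial_\theta^k\hat J$ as a sum of $H$ terms, one for each reward time. We treat the last term. The others have fewer factors and satisfy the same bound.

This term is the average of a function $F(Z_1,\dots,Z_j)$ over all choices of one trajectory $Z_b$ from each group. Let $\bar K$ be the uniform density on $[-h,h]^{d_s}$ or $[-h,h]^{d_a}$, so that $|K_h|+h|\nabla K_h|\le C\bar K$. Write $s_m^b,a_m^b$ for the entries of $Z_b$, and $y_b=s^b_{l_b}$. Then $|F|\le C\prod_bG_b$, where

$$
G_b=\bar K(y_{b-1}-s_0^b)\prod_{m<l_b}\bar K\big(\pi(s^b_m)-a^b_m\big).
$$

The first factor is absent for $b=1$, because it has been integrated over the initial state.

Two summands with no trajectory in common are independent. The variance is thus at most

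$$
C\sum_{I\ne\emptyset}n^{-|I|}\,\mathbb E\prod_bG_bG_b' .
$$

Here the primed tuple shares $Z_b$ for $b\in I$ and consists of independent copies otherwise.

Integrate from $b=j$ down to $b=1$. If $b\notin I$, the conditional mean of $G_bG'_b$ is at most $C$. If $b\in I$ and $b\ge2$, it is at most

$$
Ch^{-l_bd_a}(\bar K*\bar K)(y_{b-1}-y'_{b-1})\le Ch^{-d_s-l_bd_a}.
$$

The index $b=\min I$ costs only $Ch^{-l_bd_a}$. For $b=1$ this holds because there is no state kernel. For $b\ge2$, the state $y_{b-1}$ is not shared and appears in none of the remaining factors. Its conditional density is at most $B$, so $\bar K*\bar K$ integrates to at most $B$. Multiplying these bounds gives (2). ∎

For Theorem 2, partition $\mathbb T^d$ into equal cubes with side between $\eta h/2$ and $\eta h$, where $\eta$ is a small constant. The *counting condition* requires every cube to contain between $1/(2B^2)$ and $2B^2$ times $n\cdot\text{volume}$ of the points $x_i$. If $nh^d\ge C\log n$, Chernoff's inequality and a union bound show that it fails with probability at most $n^{-2}$.

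**Proposition 1.** *Under the counting condition, the responsibilities reproduce polynomials of degree $\lceil\alpha\rceil-1$, and $\varepsilon_i(x)=0$ unless $|x-x_i|_\infty\le\kappa h$. Moreover,*

$$
|\varepsilon_i|+h|\nabla\varepsilon_i|\le\frac C{nh^d},\qquad h\sum_i|\nabla\varepsilon_i|\le C,\qquad\sum_i|\varepsilon_i|\le1+\frac{C_0}\kappa,
$$

*where $C_0$ does not depend on $\kappa$. For $0<\alpha'\le\alpha$, the error $\sum_i\varepsilon_i(x)f(x_i)-f(x)$ is at most $C\|f\|_{\alpha'}h^{\alpha'}$ in absolute value. If $\alpha>1$, its gradient has norm at most $C\|f\|_\alpha h^{\alpha-1}$.*

*Proof.* Reproduction and locality follow from Definition 3.

Let $U$ be the vector of monomials and let $h'\in\{h,\kappa h\}$. A window of radius $h'$ contains at most $Cnh'^d$ points. By equivalence of norms, a polynomial with a unit coefficient vector is bounded away from zero on some subcube of $[-\frac12,\frac12]^d$ of fixed size. For small $\eta$, the rescaled subcube contains at least $nh'^d/C$ points. The matrix

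$$
\frac1{nh'^d}\sum_i(\varphi\,UU^\top)\Big(\frac{x_i-x}{h'}\Big)
$$

therefore has eigenvalues in $[1/C,C]$ and derivative $O(1/h')$, uniformly in $x$ and $\kappa$. Differentiating the formulas for $w_i$ and for the least-squares fit gives the first two bounds.

In the basis $U((\cdot-x)/(\kappa h))$, the coefficients of $f_{x,\mathbf y}$ are $O(\|\mathbf y\|_\infty)$. Hence $|f_{x,\mathbf y}(x)-f_{x,\mathbf y}(x_i)|\le C_0\|\mathbf y\|_\infty/\kappa$ whenever $w_i(x)>0$. This gives the third bound.

For the last two claims, subtract from $f$ its Taylor polynomial at the point of evaluation. This polynomial is reproduced on a neighborhood of that point, so it contributes neither to the error nor to its gradient. The bounds above, applied to the remainder, finish the proof. ∎

**Proof of Theorem 2.** The targets are bounded, so failure of the counting condition contributes $O(n^{-2})$. Condition on a design that satisfies it. Fix $\Lambda>1$, with $\gamma\Lambda<1$ if $H=\infty$. Choose $\kappa$ so that $\sum_i|\varepsilon_i|\le(1+\Lambda)/2$.

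*Bias.* Let $\bar Pv(s)=\sum_i\varepsilon_i^\theta(s)Pv(x_i)$ and $\bar r(s)=\sum_i\varepsilon_i^\theta(s)r(x_i)$. Let $\bar V_t$ be the value function built from $\bar P$ and $\bar r$. Then

$$
\bar V_t-V_t=\Delta_t+\gamma\bar P(\bar V_{t-1}-V_{t-1}),\qquad
\Delta_t(s)=\sum_i\varepsilon^\theta_i(s)Q_t(x_i)-Q_t(s,\pi_\theta(s)).
$$

For $H=\infty$ the time indices are dropped. Proposition 1, applied to $Q_t$ and $\partial_\theta Q_t$, gives $\|\Delta_t\|_*\le Ch^\alpha$. In the supremum norm, $\|\bar P\|\le\Lambda$ and $\|\partial_\theta\bar P\|\le C/h$. Solving the recursion, first for the difference and then for its derivative, gives $\|\bar V_H-V_H\|_*\le Ch^\alpha$.

*Fluctuation.* Define

$$
X_t=h^k\partial^k_\theta\big(\boldsymbol\varepsilon_0^\top\hat{\mathbf P}^t\mathbf r\big),\qquad
\bar X_t=h^k\partial_\theta^k\int\bar P^t\bar r\,ds .
$$

We represent both by random walks on the samples. Let $\omega_i(s)$ be probabilities proportional to $|\varepsilon^\theta_i(s)|+\eta'h|\partial_\theta\varepsilon^\theta_i(s)|$. For a small constant $\eta'$, the normalizer lies in $[1,\Lambda]$. By Proposition 1,

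$$
\int\omega_i(s)\,ds\le \frac{Ch^{d_s}}{nh^d}=\frac C{nh^{d_a}}. \tag{4}
$$

A walker starts at a uniform state $y_0$. For $m=0,\dots,t$ it draws $i_m\sim\omega(y_m)$ and moves to $y_{m+1}=s'_{i_m}$. Its payoff is

$$
W=r_{i_t}\,\frac{h^k\,\partial_\theta^k\prod_{m=0}^t\varepsilon^\theta_{i_m}(y_m)}{\prod_{m=0}^t\omega_{i_m}(y_m)} .
$$

Given the data, $W$ has mean $X_t$, and $|W|\le M_t:=C(t+1)\Lambda^{t+1}$. A *fresh* walker instead draws a new reward and next state from the MDP at $x_{i_m}$ on every visit. Its payoff has mean $\bar X_t$.

For two walkers that are independent given the data,

$$
\mathbb E(X_t-\bar X_t)^2=\mathbb E(W_1-\bar X_t)(W_2-\bar X_t).
$$

Run them one after the other, and reveal each outcome $(r_i,s'_i)$ at its first visit. Until some index is repeated, they can be coupled with two independent fresh walkers, for which the right-hand side is zero.

Each state of a fresh walker has density at most $B$ given all earlier indices. By (4), the probability of any repetition is at most $C(t+1)^2/(nh^{d_a})$. It follows that

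$$
\mathbb E(X_t-\bar X_t)^2\le \frac{CM_t^2(t+1)^2}{nh^{d_a}} .
$$

Take square roots and sum with weights $\gamma^t$. For $H=\infty$, the series converges and may be differentiated termwise because $\gamma\Lambda<1$. Adding the bias proves the theorem. ∎

## B Lower Bounds

Throughout this appendix $N=n\ell$ is the number of transitions. We use Le Cam's argument in the following form. Suppose that two priors on instances induce data laws $\mathbb P_+$ and $\mathbb P_-$ at total variation distance at most $1/2$. Suppose also that, with prior probability $1-o(1)$, the target is at least $\epsilon$ under the first prior and at most $-\epsilon$ under the second. Then the sign of any estimator is wrong with probability at least $1/4-o(1)$ under one of them, so the minimax risk is at least a constant times $\epsilon$.

### B.1 A Hidden Chain

Fix a finite integer $1\le M\le H$ and let $1/h$ be a multiple of $M$. Partition the state space into cells of side $h$. The *layer* of a cell is its first grid coordinate modulo $M$.

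Choose a nonzero $\psi\in C_c^\infty((0,1)^{d_s})$ with $|\psi|\le1$ that is orthogonal to all polynomials of degree at most $\lceil\alpha\rceil$. Let $\psi_e$ be its rescaled copy on the cell $e$. Draw independent uniform signs $\xi_e$, and define

$$
\sigma_0=\sum_{e\text{ in layer }0}\psi_e^2,\qquad \sigma_t=\sum_{e\text{ in layer }t}\xi_e\psi_e\quad(1\le t<M).
$$

These functions have disjoint supports. With $\nu=\|\psi\|_2^2/M$, we have $\int\sigma_0=\nu$. For $t\ge1$, we have $\int\sigma_t=0$ and $\int\sigma_t^2=\nu$.

Let $\chi\in C_c^\infty((-\frac12,\frac12)^{d_a})$ take values in $[0,1]$ and equal one near zero. Write $z=(a-\pi(s))/w$, where $w=h$ except in the proof of Theorem 5. For a sign $\zeta$ and a small constant $c$, set

$$
\begin{aligned}
p(s'|s,a)&=1+c\,\chi(z)\sum_{t=0}^{M-2}\sigma_t(s)\,\sigma_{t+1}(s'),\\
r(s,a)&=\zeta\,c\,h^\alpha\,\chi(z)\,\big(1+u(s)^\top z\big)\,\sigma_{M-1}(s).
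\end{aligned}\tag{5}
$$

Rewards take the values $\pm1$ and are independent of $s'$ given $(s,a)$. The behavior is uniform. Let $\mathbb P_\zeta$ be the law of the data, averaged over $\xi$. In Propositions 2 and 3, constants $C$ may depend on $M$, but not on $c$ or $\ell$.

**Proposition 2.** *For small $c$, every MDP (5) is admissible at every $\theta$ in a given compact set, and has the additional properties listed in Theorem 3. With $\Gamma=\sum_{M-1\le t<H}\gamma^t$, uniformly in $\xi$,*

$$
J=\zeta\,\Gamma(c\nu)^Mh^\alpha,\qquad
\partial_\theta J=\zeta h^{\alpha-1}\Big(\Gamma(c\nu)^M\!\int|u|^2+O(h)\Big).
$$

*Proof.* The derivatives of order $m$ of $\chi(z)\sigma_t(s)$ are $O(h^{-m})$, and the same holds with the factor $1+u^\top z$. Hence $\|r\|_\alpha\le Cc$ and $\|Pv\|_{\alpha'}\le Ch^{-\alpha'}\|v\|_\infty$ for $0<\alpha'\le\alpha$.

Mean rewards are $O(ch^\alpha)$, so $\|V_t\|_\infty\le Cch^\alpha$. Differentiating the reward or the transition operator of $\pi_\theta$ costs a factor $O(1/h)$, so $\|\partial_\theta V_t\|_\infty\le Cch^{\alpha-1}$. It follows that $\|Q_t\|_\alpha\le Cc$ and, for $\alpha>1$, that $\|\partial_\theta Q_t\|_{\alpha-1}\le Cc$.

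The vanishing moments of $\psi$ bound $|\int\sigma_tv|$, for $t\ge1$, by $Ch^\alpha$ times the Hölder seminorm of $v$. Thus $\|Pv\|_\alpha$ is at most $|\int v|$ plus $Cc$ times that seminorm, which is at most $\|v\|_\alpha$. Also $|p-1|\le c$.

For $\theta$ near $\theta_0$ we have $\chi(z)=1$ along the policy. By induction, the state density at time $t$ is then

$$
\mu_t=1+\sum_{m=1}^{\min(t,M-1)}(c\nu)^m\sigma_m .
$$

The mean reward at time $t$ is $\zeta ch^\alpha\int\mu_t\sigma_{M-1}$. It equals $\zeta(c\nu)^Mh^\alpha$ for $t\ge M-1$ and zero before.

Its derivative is $\zeta ch^{\alpha-1}\int\mu_t\sigma_{M-1}|u|^2$. The function $|u|^2$ varies by $O(h)$ across $M$ adjacent cells. Hence $\int\sigma_0|u|^2$ and $\int\sigma_m^2|u|^2$ both equal $\nu\int|u|^2+O(h)$, while $\int\sigma_m|u|^2=O(h)$, for $m\ge1$. Summing over $t$ gives the claim. ∎

**Proposition 3.** *Put $q=w^{d_a}$, $x=2Nh^{d_s}$ and $y=2q\max(1,x)$. If $M=1$ or $y\le\frac12$, then*

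$$
\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le Cc^2h^{2\alpha}\,Nq\;y^{M-1}\min(1,x)^{\lceil M/\ell\rceil-1}.
$$

*Proof. The graph.* Call the *skeleton* of the data the list of the cells of all states, together with all offsets $a-\pi(s)$. Since $\psi$ has mean zero, each next cell is uniform given the past. Each offset is also uniform given the past. The entries of the skeleton are therefore independent and uniform for every $(\xi,\zeta)$.

Call a transition *active* if $|z|_\infty<\frac12$, which has probability $q$. Form a graph on the cells, with one undirected edge for each active transition from a layer $t\le M-2$ to layer $t+1$. Call a transition *informative* if it is active and starts in a cell of layer $M-1$ that is connected to layer $0$. Let $Y$ be the number of informative transitions.

*Only informative rewards matter.* Condition on the skeleton. The signs remain independent and uniform. Given the signs, the rewards and the positions inside the cells have density

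$$
\prod_{\text{transitions }i}p(s_i'|s_i,a_i)\,\big(1+r_i\,r(s_i,a_i)\big)
$$

with respect to the uniform law. Every nonconstant factor involves a single connected component of the graph. Different components are therefore independent.

In a component that avoids layer $0$, the signs enter only through the products $\xi_e\xi_{e'}$ and $\zeta\xi_e$. Reversing $\zeta$ and all signs of the component leaves these products unchanged. After averaging over $\xi$, the observations of this component have the same law under $\mathbb P_+$ and $\mathbb P_-$.

In the remaining components, reveal the signs, which can only increase the divergence. The joint law of the signs and positions does not depend on $\zeta$. Given them, each informative reward contributes at most $Cc^2h^{2\alpha}$ and every other reward contributes zero. Consequently,

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cc^2h^{2\alpha}\,\mathbb EY .
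$$

*Counting paths.* If $M=1$, then $\mathbb EY=Nq$ and we are done. Let $M\ge2$. Start from an informative transition, and append a shortest path from its starting cell to layer $0$. The first transition is not an edge, and every edge changes the layer by one. We thus obtain a sequence of $m\ge M$ distinct active transitions. Consecutive transitions meet at $m-1$ junctions, which lie in distinct cells.

At a junction, an endpoint of one transition shares a cell with an endpoint of the next. There are two cases.

- At a *continuation*, these endpoints are the same state variable of one trajectory. The next transition is then determined.
- At a *jump*, they are different state variables. There are at most $2N$ choices for the next transition and its orientation, and the two cells agree with probability $h^{d_s}$.

Different junctions involve disjoint state variables. A fixed sequence with $i$ jumps therefore occurs with probability at most $q^mh^{id_s}$.

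A run of continuations stays in one trajectory, so it contains at most $\ell$ transitions. Hence $i\ge\lceil M/\ell\rceil-1$, and

$$
\mathbb EY\le N\sum_{m\ge M}q^m\sum_{i=\lceil M/\ell\rceil-1}^{m-1}\binom{m-1}{i}x^i
\le Nq\,\min(1,x)^{\lceil M/\ell\rceil-1}\sum_{m\ge M}y^{m-1}.
$$

The last sum is at most $2y^{M-1}$. ∎

**Proof of Theorem 3.** Take $h\asymp n^{-1/D}$.

*Upper bound.* Suppose that $d_s\ge2\alpha+Hd_a$, and let $j=\lceil H/\ell\rceil$. Then $D\le d_s$, so every factor in (2) is at least a constant, and the full set $I$ dominates. The second term of (2) is of order

$$
h^{d_s}\,n^{-j}\,h^{-jd_s-Hd_a}\asymp h^{2\alpha},
$$

because $jD=(j-1)d_s+Hd_a+2\alpha$.

Otherwise take all $l_b=1$. The sum in (2) is dominated by $|I|=1$ or $|I|=H$, which give $h^{D-d_a}$ and $h^{d_s+H(D-d)}$. Both are at most $h^{2\alpha}$, because in this range $D=\max\{2\alpha+d_a,\ d-(d_s-2\alpha)/H\}$.

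*Lower bound.* We apply Proposition 3 in each regime of (1).

- If $d_s\le2\alpha$, take $M=1$. The divergence is at most $Cc^2h^{2\alpha}nh^{d_a}$.
- If $2\alpha<d_s\le2\alpha+Hd_a$, take $M=H$. Here $d_s\le D<d$, so $x$ is bounded below and $y\asymp Nh^d\to0$. The divergence is at most $Cc^2h^{2\alpha}Nh^{d_a}(Nh^d)^{H-1}$.
- If $d_s\ge2\alpha+Hd_a$, take $M=H$. Here $x$ is bounded above and $y\asymp h^{d_a}\to0$. The divergence is at most $Cc^2h^{2\alpha}nh^{Hd_a}(nh^{d_s})^{\lceil H/\ell\rceil-1}$.

By (1), each of these bounds is at most $Cc^2$. For small $c$, Pinsker's inequality gives total variation at most $1/2$. Proposition 2 and Le Cam's argument now give $\mathcal R_k\ge h^{\alpha-k}/C$. ∎

### B.2 Unknown Behavior

**Proposition 4.** *Let the behavior be unknown. For every $H\le\infty$, every integer $m\ge1$ and all large $N$,*

$$
\mathcal R_k\ge c_m\,N^{-(\alpha-k)/(d-d_s/(m+1))}\qquad\text{with } c_m>0 .
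$$

*Proof.* Choose $m+1$ distinct points in $[\frac12,\frac32]$. Their Vandermonde matrix is invertible, so they carry a signed measure with total mass one and vanishing moments of orders $1,\dots,m$. Draw $g$ from its normalized absolute value, and let $\xi$ be its sign at $g$. Then $\mathbb E\xi>0$ and $\mathbb E[\xi g^i]=0$ for $1\le i\le m$. Give each cell an independent copy $(g_e,\xi_e)$.

Take $p=\beta_0=1$. Use the reward in (5), with $\sigma_{M-1}$ replaced by $\sum_e\xi_e\psi_e^2$. For $s\in e$, let $\beta(a|s)$ equal $g_e$ on the cube of active actions, $2-g_e$ on a disjoint translate of that cube, and $1$ elsewhere. Each $Q_t$ equals $r$ plus a constant, so these instances are admissible.

The $N$ state-action pairs are independent given the instance. Call a cell together with its two action cubes a *block*. Every block has probability $2h^d$, whatever the value of $g_e$. Condition on the assignment of transitions to blocks. The blocks are then independent.

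Consider a block with $i\le m$ transitions, of which $i_1$ are active. Since $\xi^2=1$, its averaged likelihood has the form

$$
\mathbb E\big[g^{i_1}(2-g)^{i-i_1}(A+\zeta\xi A')\big].
$$

Here $A$ and $A'$ depend only on the observations, and $A'=0$ if $i_1=0$. If $i_1\ge1$, the moment conditions remove the term containing $\zeta$. Therefore

$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\Pr(\text{some block has more than }m\text{ transitions})\le h^{-d_s}(2Nh^d)^{m+1}.
$$

This is at most $1/2$ when $h$ is a small multiple of $N^{-1/(d-d_s/(m+1))}$.

Finally, $\partial_\theta^kJ$ is a positive constant times $\zeta h^{\alpha-k}\sum_e\xi_e\int\psi_e^2|u|^{2k}$. The sum has variance $O(h^{d_s})$, and its mean tends to a positive limit. Le Cam's argument applies. ∎

### B.3 Remaining Proofs

**Proof of Theorem 4.** The upper bound is Theorem 2 with $h=C(\log n/n)^{1/D_\infty}$.

If $d_s\le2\alpha$, the lower bound follows from Propositions 2 and 3 with $M=1$ and $h\asymp N^{-1/(2\alpha+d_a)}$.

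Let $d_s>2\alpha$, so that $D_\infty=d$. For unknown behavior, apply Proposition 4 with arbitrarily large fixed $m$. For $H=\infty$, fix any $M\ge(d_s-2\alpha)/d_a$, and put

$$
D_M=d-\frac{d_s-2\alpha}M,\qquad h\asymp N^{-1/D_M}.
$$

The second regime in the proof of Theorem 3 applies with $M$ in place of $H$, with constants independent of $\ell$. It gives $\mathcal R_k\ge c_MN^{-(\alpha-k)/D_M}$. Since $N=n^{1+o(1)}$ and $D_M\to d$, the claim follows. ∎

**Proof of Theorem 5.** In Definition 2, replace the action kernel by $\pi_\theta(a|s)$ and take $j=\lceil H/\ell\rceil$. Repeat the proof of Theorem 1 with the norm $\|v\|_\infty+\|\partial_\theta v\|_\infty$. The operator $\bar T$ is now the true Bellman operator, and $V_t,\partial_\theta V_t\in C^\alpha$. The action weights and their derivatives are bounded. We obtain (2) with $d_a$ replaced by $0$ and without the factor $h^{2k}$.

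Set $h=n^{-1/D_0}$. The second term of (2) is $O(1/n)$ if $d_s\le2\alpha$, and $O(h^{d_s}(nh^{d_s})^{-j})$ otherwise. In both cases it is $O(h^{2\alpha})$.

For the lower bound, use (5) with $w=1/8$, $z=8a$ and $u=0$. Let $\pi_\theta(a|s)=1+\theta g(a)$ and $\theta_0=0$, where $g$ is smooth, has mean zero and is positive on the active cube. The data are then on-policy.

Put $\lambda(\theta)=\int\chi(8a)\pi_\theta(a)\,da$. Both $\lambda(0)$ and $\lambda'(0)$ are positive. The computation in Proposition 2 gives

$$
J(\theta)=\zeta\,\Gamma\,(c\nu\lambda(\theta))^Mh^\alpha .
$$

Admissibility follows as before, since now $\|\partial_\theta V_t\|_\infty\le Cch^\alpha$.

Take $h\asymp n^{-1/D_0}$, with $M=1$ if $d_s\le2\alpha$ and $M=H$ otherwise. In the latter case $x\to0$, so eventually $y\le\frac14$. Proposition 3 bounds the divergence by

$$
Cc^2h^{2\alpha}\,n\,(nh^{d_s})^{\lceil M/\ell\rceil-1}\le Cc^2 .
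$$

Le Cam's argument gives a lower bound of order $h^\alpha$ for both targets. ∎

**Proof of Corollary 1.**

*Upper bounds.* The performance difference identity and condition 2 give $|J(\theta)-J(\theta')|\le C|\theta-\theta'|^{\min(\alpha,1)}$. It therefore suffices to maximize over a net of polynomial size. Split the data into $C\log n$ batches, and take the median of the estimates at each point of the net. By Chebyshev's and Hoeffding's inequalities, all medians have error at most $n^{-\alpha/D+o(1)}$ with probability at least $1-1/n$. This proves part 1.

For part 2, run $C\log n$ projected gradient steps, each on a fresh batch. With a small constant step size, the exact update contracts the distance to the maximizer $\theta^*$ by a constant factor. The root mean squared distance of the last iterate is therefore at most $n^{-(\alpha-1)/D+o(1)}$. Since $\nabla J(\theta^*)=0$, the loss in return is at most $C|\hat\theta-\theta^*|^2$.

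*Lower bounds.* Take $\pi_\theta\equiv\theta$ on $\Theta=[-\frac18,\frac18]^{d_a}$. Use the instances from the relevant lower bound, centered at $\theta_0=0$, with $u$ the first unit vector. For all $\theta$,

$$
J(\theta)=\zeta\,\bar\xi\,h^\alpha f(\theta/h),\qquad f(z)=\Gamma(c\nu)^M\chi(z)^M(1+z_1)\ge0 .
$$

For the hidden chain, $\bar\xi=1$. For Proposition 4, $M=1$ and $\bar\xi$ is the average sign, which converges in probability to a positive constant.

Guess $\zeta=+1$ if and only if $f(\hat\theta/h)\ge\frac12\max f$. This guess is wrong with probability at least $1/4$ under one of the two priors. A wrong guess costs order $h^\alpha$ in return, which proves that the first exponent is optimal.

For the second exponent, add to the mean reward a small known smooth function of the action that equals $-c_0|a|^2$ on $\Theta$. Propositions 3 and 4 are unaffected, since this function depends on neither $\xi$ nor $\zeta$. Admissibility is preserved, since the function adds only a constant to $V_t$.

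As $\alpha\ge2$, the Hessian of $h^\alpha f(\theta/h)$ is $O(c)$. If $c$ is small relative to $c_0$, then $J$ is strongly concave with a Lipschitz gradient. Because $f$ is affine near zero, the maximizer is a positive constant times $\zeta\bar\xi h^{\alpha-1}u$. The sign of $\hat\theta_1$ differs from $\zeta$ with probability at least $1/4$ under one of the priors. By strong concavity, this costs order $h^{2(\alpha-1)}$ in return. ∎
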